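# Counting Distinct Elements with the Error of the Laplace Mechanism: Pure Differential Privacy in Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study private estimation of the number $F_0(D)$ of distinct elements in a stream $D$ over a domain $[u]$. For every fixed $\kappa>0$, we give an $(\varepsilon,0)$-differentially private algorithm whose error is at most $\gamma F_0(D)+(1+\kappa)\ln(1/\beta)/\varepsilon$ with probability $1-\beta$. It uses $O(\ln(1/\beta)/\gamma^2+\log u)$ bits in the worst case, including its hash functions. It needs neither an ideal hash function nor a cryptographic assumption.

For large domains, the space bound is optimal even without privacy. The additive error is optimal even with unlimited memory, including its leading constant as $\gamma,\beta\to0$. This closes both gaps in the theorem of Smith, Song and Thakurta, and removes its hashing assumption.

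The proof has two main ingredients. A dithered Flajolet–Martin sketch with limited independence rarely changes when an element is inserted. Many copies of it can then be run from one short seed without losing pure privacy.

## 1 Introduction

Counting distinct elements is well understood when either memory or privacy is the only constraint. Without privacy, relative error $\gamma$ with failure probability $\beta$ takes $\Theta(\ln(1/\beta)/\gamma^2+\log u)$ bits [4, 5, 7, 8]. Without a memory bound, the Laplace mechanism [9] has additive error $\ln(1/\beta)/\varepsilon$. We show that one algorithm meets both benchmarks.

Smith, Song and Thakurta [1] proved that the Flajolet–Martin sketch [2] becomes private when it is padded with phantom elements. At constant $\beta$, their additive error is $O(\sqrt{\ln(1/\delta)}/\varepsilon)$ under approximate privacy and $O(1/(\varepsilon\gamma))$ under pure privacy. Dickens, Thaler and Ting [10] extended this approach to all order-invariant sketches. Both analyses assume an ideal hash function that is stored for free, and [1] asks whether limited independence can suffice.

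The general transformations of Blocki et al. [11] and Tětek [12] avoid ideal hashing. However, they run a non-private algorithm at accuracy about $\varepsilon\gamma$, which for $F_0$ costs at least order $1/(\varepsilon\gamma)^2$ bits.

**Problem definition:** An algorithm reads an insertion-only stream $D$ over $[u]$ once and releases one number. It has multiplicative error $\gamma$, additive error $A$ and failure probability $\beta$ if, for every $D$,
$$\Pr\big[\,|\mathcal A(D)-F_0(D)|\le\gamma F_0(D)+A\,\big]\ge1-\beta .$$
Halving $\gamma$ recovers the convention of [1]. Our algorithms depend only on the set of elements seen, so we identify $D$ with that set.

**Definition 1.1** (Differential privacy [9]). *An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in E]\le e^\varepsilon\Pr[\mathcal A(D')\in E]+\delta$ for all events $E$ and all $D,D'$ with $|D\triangle D'|\le1$. When $\delta=0$ we write $\varepsilon$-DP.*

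**Our Contributions:** The main result is the following.

**Theorem 1.2.** *Fix $\kappa>0$. For all $u\ge2$, $\gamma\in(0,1)$, $\varepsilon\in(0,1]$ and $\beta\in(0,1/3]$, there is an explicit $\varepsilon$-DP streaming algorithm with multiplicative error $\gamma$, failure probability $\beta$ and additive error*
$$(1+\kappa)\ln(1/\beta)/\varepsilon .$$
*It always uses $O_\kappa(\ln(1/\beta)/\gamma^2+\log u)$ bits, counting seeds and working memory. Apart from its seeds, it keeps $O_\kappa(\ln(1/\beta)/\gamma^2+\log\log u)$ bits between updates.*

Table 1: Guarantees for multiplicative error $\gamma$. The first four rows take $\beta$ constant and exclude the space for hash functions. The row for [10] applies their Theorem 3.2 to HyperLogLog. The row for [11] assumes streams of length $\mathrm{poly}(u)$; that result also allows deletions and holds with high probability.

| Algorithm | Privacy | Additive error | Space | Ideal hash |
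|---|---|---|---|---|
| [1] | $(\varepsilon,\delta)$ | $O(\sqrt{\ln(1/\delta)}/\varepsilon)$ | $O(\log(\log(u)/\gamma)/\gamma^2)$ | Yes |
| [1] | $\varepsilon$ | $O(1/(\varepsilon\gamma))$ | $O(\log(\log(u)/\gamma)/\gamma^2)$ | Yes |
| [10] | $\varepsilon$ | $O(1/(\varepsilon\gamma))$ | $O(\log\log(u)/\gamma^2)$ | Yes |
| [13] | $\varepsilon$ | $O(\log(u)/(\varepsilon\gamma)^2)$ | $O(\log^2(u)/(\varepsilon\gamma)^2)$ | For utility |
| [11] | $\varepsilon$ | $O(\log(u)/\varepsilon)$ | $\tilde O(\log^4(u)/(\varepsilon\gamma)^2)$ | No |
| **Theorem 1.2** | $\varepsilon$ | $(1+\kappa)\ln(1/\beta)/\varepsilon$ | $O(\ln(1/\beta)/\gamma^2+\log u)$ | No |
| [5] | None | $0$ | $O(\ln(1/\beta)/\gamma^2+\log u)$ | No |

Section 3 also gives an $(\varepsilon,\delta)$-DP variant with additive error $O(\min\{\ln(1/\beta),\ln(8/\delta)\}/\varepsilon)$. Up to a constant, this is at most the error of [1] for every $\beta$.¹

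We take the plan of composing private "basic units", and the phantom elements, from [1]. Our table of levels and bins and its hashing follow [3, 4]. Recycling seeds with a sampler goes back to Nisan and Zuckerman [15], and was used for distinct elements by Błasiok [5]. Two-stage amplification with a shared, history-independent cutoff is due to Karayel [6]. Polynomial-tailed noise appears in [12, 14], and mixing with a uniform output to remove $\delta$ appears in [11].

The new steps are these:

- a bound on the probability that a unit changes, weighted by its error (Lemma 2.2);
- a composition result that preserves such very small probabilities under a short seed (Lemma 2.6 and Corollary 2.7);
- an aggregation rule that can always be evaluated from compressed tables, so that no memory overflow can leak information (Theorem 2.10).

Unlike [1, 10], we release only the estimate, and the sketch stays secret. We do not optimize constants or running time.

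## 2 Private Counting in Optimal Space

This section obtains additive error $O(\ln(1/\beta)/\varepsilon)$, and Section 3 sharpens the constant. Throughout,
$$n=F_0(D),\qquad L=\ln(1/\beta)\ge1,\qquad S=L/\gamma^2+\log u .$$
We write $\log$ for $\log_2$ and $t_+$ for $\max\{t,0\}$. A prime marks a quantity computed with the same random choices on $D'=D\cup\{x\}$, where $x\notin D$.

### 2.1 A Dithered Flajolet–Martin Sketch

Let $w\ge8$ be a power of two and $K=w^2$. Let $d=\lfloor\log u\rfloor+1$, and let $R$ be the least power of two exceeding $w(d+6)$. We use two independent hash functions on $[2^d]$.

- The *level* $\mathrm{lev}(y)\in\{0,\dots,d\}$ is 9-wise independent, with $\Pr[\mathrm{lev}(y)\ge\ell]=2^{-\ell}$ for $0\le \ell\le d$.
- The *bin* is $\mathrm{bin}(y)=g_0(y)+g_2(g_1(y))\bmod K$. Here $g_0$ is 8-wise independent into $\mathbb Z_K$, $g_1$ is pairwise independent into $[K^{10}]$, and $g_2$ is $(8\log K+100)$-wise independent into $\mathbb Z_K$. The three are mutually independent.

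Polynomials over finite fields provide these functions from $O(d+\log^2K)$ random bits.

*Row $\ell$* is the set of bins that receive an element of $D$ of level at least $\ell$. Let $N_\ell$ be its size, and put
$$M_\ell=\sum_{j\ge\ell}N_j,\qquad a_\ell=n2^{-\ell}/K .$$
Let $g(y)=\log\max\{1,-32\ln(1-y)\}$. For $0\le i\le w/2$, let $\varphi(i)\in[0,5w]$ be a deterministically computed integer within $1$ of $w\,g(i/w)$.

> **Algorithm 1: Basic unit**
>
> 1. The seed specifies $\mathrm{lev}$, $\mathrm{bin}$, a random sign, and uniform integers $T\in(K/4,K/2]$, $U\in[0,w)$ and $\Upsilon\in[1,32R^2]$, all independent.
> 2. $\ell^*\leftarrow\min\{\ell\ge0:M_\ell\le T\}$.
> 3. $Z\leftarrow w\ell^*+\varphi(\lfloor(N_{\ell^*}+U)/w\rfloor)$.
> 4. $\xi\leftarrow\pm\min\{\lfloor32R^2/\Upsilon\rfloor-1,\ 2R\}$, using the random sign.
> 5. **Return** $V=Z+\xi$, clipped to $[0,2R]$.

Since $\ell^*\le d+1$, we always have $0\le Z<R$. The value $Z$ estimates
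$$\zeta=w\log(32n/K).$$
The next two lemmas are proved in Appendix B.

**Lemma 2.1** (Occupancy). *If $0\le\ell\le d$ and $a_\ell\le2$, then $\mathbb E|N_\ell-K(1-e^{-a_\ell})|^8=O(w^8)$. The same holds conditionally on $\mathrm{lev}(x)$, for any $x\notin D$.*

**Lemma 2.2** (Weighted stability). *Suppose $n>K$. Let $\Delta=1+\max_{T,U}\max\{|Z-\zeta|,|Z'-\zeta|\}$, which depends only on the hash functions. Then*
$$\mathbb E\,\Delta^2=O(1),\qquad \mathbb E\big[\Delta^2\,\mathbf 1\{Z\ne Z'\}\big]=O(w/n).$$

### 2.2 Privacy of the Basic Unit

Reusing randomness calls for a property stronger than closeness of distributions.

**Definition 2.3.** *Discrete random variables $W,W'$ on one probability space are $\lambda$-coupled if, for every $v$,*
$$\Pr[\text{exactly one of }W,W'\text{ equals }v]\le\lambda\Pr[W=v].$$

Summing over $v\in E$ gives the same inequality for membership in any set $E$. If $\lambda\le1/2$, the two distributions are therefore within a factor $e^{2\lambda}$ of each other on every event.

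**Lemma 2.4.** *On every input, $V$ takes each value in $\{0,\dots,2R\}$ with probability $\Omega(R^{-2})$. There are absolute constants $C_0,\mu\ge1$ such that, if $n>K$, then $V,V'$ are $(C_0w/n)$-coupled and $\mathbb E(1+|V-\zeta|)^{1/2}\le\mu$.*

*Proof.* For integers $0\le t\le2R$, the probability $\Pr[|\xi|\ge t]$ is $1/(t+1)$ rounded down to a multiple of $1/(32R^2)$. Hence
$$P(z,v):=\Pr[V=v\mid Z=z]=\Theta\big((1+|z-v|)^{-e_v}\big),$$
where $e_v=1$ for $v\in\{0,2R\}$ and $e_v=2$ otherwise. This proves the first claim.

Put $\psi(v)=(1+|\zeta-v|)^{-e_v}$. The numbers $1+|Z-v|$ and $1+|Z'-v|$ are each within a factor $\Delta$ of $1+|\zeta-v|$. By Jensen's inequality and Lemma 2.2,
$$\Pr[V=v]=\Omega\big(\psi(v)\,\mathbb E\Delta^{-2}\big)=\Omega(\psi(v)).$$
The probability that exactly one of $V,V'$ equals $v$ is at most
$$\mathbb E\big[\mathbf 1\{Z\ne Z'\}(P(Z,v)+P(Z',v))\big]=O(\psi(v))\,\mathbb E\big[\Delta^2\mathbf 1\{Z\ne Z'\}\big]=O(\psi(v)\,w/n).$$

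Finally, $0\le\zeta\le wd$, so $1+|V-\zeta|\le\Delta+|\xi|$. Both terms have bounded moments of order $1/2$. An element $x\notin D$ with which to define $\Delta$ always exists, because $2^d>u$. ∎

### 2.3 From Independent Seeds to One Short Seed

Running $\Theta(L)$ independent units would cost $L\log u$ bits. A sampler reduces this cost, but its error can be far larger than the probability $O(w/n)$ that a unit changes. We therefore keep the distribution of one seed exact and approximate only the outputs of the others.

We use the extractor of Guruswami, Umans and Vadhan [16] as a sampler, in the linear-space implementation of [17]. See [18, Section 4.1] for this form.

**Fact 2.5.** *For every $m$ and $\eta,\nu\in(0,1/2]$, there is an explicit map $\mathrm{Samp}(X,Y)\in\{0,1\}^m$, computable in space $O(|X|)$, with input lengths $|X|=O(m+\log\frac1{\eta\nu})$ and $|Y|=O(\log(|X|/\eta))$. For every $E\subseteq\{0,1\}^m$, all but a $\nu$ fraction of the strings $X$ satisfy*
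$$\big|\Pr_Y[\mathrm{Samp}(X,Y)\in E]-2^{-m}|E|\big|\le\eta .$$

We append a uniform $m$-bit mask to $X$ and XOR it into the output. This preserves the guarantee and makes $\mathrm{Samp}(X,Y)$ exactly uniform.

**Lemma 2.6.** *Let $m$ and $\log(1/\nu)$ be $O(S)$. Let $r$, $1/\pi$ and $1/\theta\ge1$ be at most $\mathrm{poly}(S)$. There is a generator that expands $O(S+r\log S)$ bits into seeds $s_1,\dots,s_r\in\{0,1\}^m$, each computable in $O(S)$ further bits, with the following property.*

*Let $F_1,\dots,F_r$ be functions on $\{0,1\}^m$, each taking every value in its range with probability at least $\pi$. For any $i$, let $h\in[0,1]$ be a function of $s_i$ and $(F_j(s_j))_{j\ne i}$. Then*
$$\mathbb E_{\rm gen}h\le e^\theta\,\mathbb E_{\rm ind}h+\nu,\qquad \mathbb E_{\rm ind}h\le e^\theta\,\mathbb E_{\rm gen}h+\nu,\tag{1}$$
*where "gen" refers to generated seeds and "ind" to independent uniform seeds.*

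*Proof.* Set $s_j=\mathrm{Samp}(X,Y_j)$ for independent uniform $X,Y_1,\dots,Y_r$. Use sampler error $\eta=\theta\pi/(2r)$ and failure probability $\nu\pi/r$.

Call $X$ good if the sampler's guarantee holds for all the sets $F_j^{-1}(v)$. There are at most $r/\pi$ such sets, so $X$ is good except with probability $\nu$.

Given a good $X$, the seeds are independent, and each $\Pr[F_j(s_j)=v\mid X]$ is within a factor $1\pm\theta/(2r)$ of its value under a uniform seed. Let $\bar h(s)=\mathbb E_{\rm ind}[h\mid s_i=s]$. For good $X$ we obtain
$$e^{-\theta}\,\mathbb E[\bar h(s_i)\mid X]\le\mathbb E[h\mid X]\le e^{\theta}\,\mathbb E[\bar h(s_i)\mid X].$$
Now average over $X$. Since $s_i$ is exactly uniform, $\mathbb E\bar h(s_i)=\mathbb E_{\rm ind}h$. The bad $X$ contribute at most $\nu$ to either expectation. ∎

**Corollary 2.7** (Composition). *Let $F,F'$ be $\lambda$-coupled functions of a uniform seed, with $r\lambda\le1$. Suppose each takes every value of their common range with probability at least $\pi$. Generate $s_1,\dots,s_r$ with $\theta=1$ and $\nu\le\lambda\rho/(2R)$.*

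*Apply one fixed map into $\{0,\dots,R-1\}$ to the tuples $(F(s_j))_j$ and $(F'(s_j))_j$. With probability $\rho$, replace both results by the same uniform value. Then the two outputs are $21r\lambda$-coupled.*

*Proof.* Let $W^i$ be the tuple that uses $F'$ in its first $i$ coordinates and $F$ in the rest. Fix an output $v$, and let $E$ be its preimage. Let $\mathcal E_i$ be the event that exactly one of $W^{i-1},W^i$ lies in $E$.

For independent seeds, conditioning on the other coordinates gives $\Pr_{\rm ind}[\mathcal E_i]\le\lambda\Pr_{\rm ind}[W^{i-1}\in E]$. By induction, this is at most
$$\lambda(1+\lambda)^{i-1}\Pr_{\rm ind}[W^0\in E]\le e\lambda\Pr_{\rm ind}[W^0\in E].$$
The event $\mathcal E_i$ depends only on $s_i$ and on one output from each other seed. Put $p=\Pr_{\rm gen}[W^0\in E]$. Two applications of (1) give $\Pr_{\rm gen}[\mathcal E_i]\le e^3\lambda p+9\nu$.

By a union bound over $i$, exactly one final output equals $v$ with probability at most
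$$(1-\rho)\,r\,(e^3\lambda p+9\nu)\le21r\lambda\big((1-\rho)p+\rho/R\big).\qquad∎$$

### 2.4 The Estimator

Let $B=\lceil4\mu^2\rceil$, and let $w$ be the least power of two that is at least $4B^2/\gamma$. Put
$$b=9+\lceil\min\{L,\log S\}\rceil,\qquad r=\lceil4\log(8/\beta)/b\rceil,\qquad\nu=2^{-b}\beta/(16Ru).$$
Then $br=O(L)$ and $r=O(1+L/\log S)$. Both $R$ and $2^b$ are at most $\mathrm{poly}(S)$.

> **Algorithm 2: Estimator for large sets**
>
> *A group* performs the following steps. All of its random choices form the group's seed.
>
> 1. Generate $b$ unit seeds by Lemma 2.6, with $\theta=1$ and the bound $\pi=\Omega(R^{-2})$ of Lemma 2.4. Let $V_1,\dots,V_b$ be the units' outputs.
> 2. Say that $v$ *passes* if $\prod_i(1+(V_i-v)_+)\le B^b$. Let $G$ be the least passing $v\in\{0,\dots,R-1\}$, or $R-1$ if there is none.
> 3. With probability $2^{-b}$, replace $G$ by a uniform value in $\{0,\dots,R-1\}$.
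>
> *The estimator* combines $r$ groups.
>
> 4. Generate $r$ group seeds by Lemma 2.6, with $\theta=1$ and $\pi=2^{-b}/R$. Let $Y$ be the lower median of the groups' outputs.
> 5. With a dyadic probability $\rho\in(\beta/8,\beta/4]$, replace $Y$ by a uniform value in $\{0,\dots,R-1\}$.
> 6. **Return** $\hat n=2^{Y/w}K/32$, computed to relative precision $\gamma/4$.

**Theorem 2.8** (Privacy). *There is an absolute constant $C$ such that, if $n\ge CL/\gamma^2$, the output distributions on $D$ and $D'$ are within a factor $\exp(CL/(\gamma n))$ of each other.*

*Proof.* For large $C$ we have $n>K$, so Lemma 2.4 applies with $\lambda=C_0w/n\ge1/u$. Also $441br\lambda=O(L/(\gamma n))$, which is at most $1/2$ for large $C$.

Corollary 2.7 shows that the outputs of a group are $21b\lambda$-coupled. Step 3 gives each group output probability at least $2^{-b}/R$, so the corollary applies a second time. It shows that $Y,Y'$ are $441br\lambda$-coupled. Our choice of $\nu$ is small enough for both applications. ∎

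**Theorem 2.9** (Utility). *If $n>K$, then $|\hat n-n|\le\gamma n$ with probability at least $1-\beta$.*

*Proof.* First suppose that the units in a group are independent. By Lemma 2.4 and Markov's inequality, $\prod_i(1+|V_i-\zeta|)\le B^b$ except with probability $(\mu/\sqrt B)^b\le2^{-b}$.

On this event, $\lceil\zeta\rceil$ passes. Moreover, at least $b/2$ units have $1+|V_i-\zeta|\le B^2$. For $v<\zeta-2B^2$, each of them contributes a factor exceeding $B^2$, so $v$ does not pass. Thus $|G-\zeta|\le2B^2$.

By (1), and allowing for step 3, an actual group violates this bound with probability at most $e2^{-b}+\nu+2^{-b}\le5\cdot2^{-b}$. Among $r$ independent groups, at least half violate it with probability at most
$$2^r(5\cdot2^{-b})^{r/2}\le2^{-br/4}\le\beta/8 .$$
By (1) again, $|Y-\zeta|\le2B^2\le\gamma w/2$ except with probability $e\beta/8+\nu+\rho\le\beta$. The claim follows because $2^{\gamma/2}\le1+\gamma/2$. ∎

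**Theorem 2.10** (Space). *Algorithm 2 can be executed exactly, for every stream and every seed, in $O(S)$ bits. Apart from seeds, it keeps $O(L/\gamma^2+\log\log u)$ bits between updates.*

*Proof.* A unit seed has $O(\log u+\log^2K)=O(S)$ bits. A group seed has $O(S+b\log S)=O(S)$ bits, and the master seed has $O(S+r\log S)=O(S)$ bits. We store only the master seed and recompute the others when needed.

*State.* Fix a group. Put $c_i=\lfloor\xi_i/w\rfloor$ and $H_i=\ell_i^*+c_i$, so that
$$wH_i\le Z_i+\xi_i<w(H_i+6).\tag{2}$$
Let $q$ be the least integer with $q\ge-6$ and $\prod_i(1+(H_i-q)_+)\le(8B)^b$. The group stores three things:

- the number $q$, in $O(\log R)$ bits;
- the offsets $(H_i-q)_+$, in $O(b)$ bits in total, using a prefix code of logarithmic length;
- for each unit $i$, the rows $\ell\ge f_i:=\max\{\ell_i^*,q-c_i\}=q-c_i+(H_i-q)_+$.

The rows are nested, so they can be encoded by one unary counter per bin. This takes $K+M_{f_i}\le3K/2$ bits per unit. The total over all groups is $O(r(bK+\log R))=O(L/\gamma^2+\log\log u)$.

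*Updates.* The quantities $\ell_i^*$, $q$ and $f_i$ never decrease as $D$ grows. Process the units one at a time. Insert the new element into the stored rows, and then discard the lowest rows until the remaining sizes sum to at most $T$.

The new lowest index is the maximum of the new $\ell_i^*$ and the old $q-c_i$. It determines $(H_i-\tilde q)_+$ for every $\tilde q$ that is at least the old $q$. We can therefore compute the new $q$ and discard further rows accordingly. The temporary excess is $O(d+b\log R)=O(S)$ bits.

*Output.* We must decide whether a given $v\in[0,R)$ passes. Put $q_v=\lfloor v/w\rfloor-6$. Since $Z_i+\xi_i<3R$, we have $(Z_i+\xi_i-v)_+\le2(V_i-v)_+$. By (2), it follows that $H_i-q_v\le(V_i-v)_++7$, and hence
$$1+(H_i-q_v)_+\le8\big(1+(V_i-v)_+\big).$$
So $v$ cannot pass if $q>q_v$.

Suppose $q\le q_v$. A unit with positive offset has $f_i=\ell_i^*$, so we can compute its $V_i$. A unit with offset zero has $H_i\le q_v$, so $V_i\le v$ by (2), and its factor in the test is $1$. The test can thus be evaluated exactly. ∎

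We will use *replication*, which replaces each element by $\tau$ distinct copies. Suppose we run an $(\varepsilon/\tau)$-DP algorithm with additive error $A$ on the replicated stream and divide its output by $\tau$. By group privacy, the result is $\varepsilon$-DP. It has additive error $A/\tau$ and the same multiplicative error.

**Corollary 2.11.** *Theorem 1.2 holds with additive error $O(L/\varepsilon)$ in place of $(1+\kappa)L/\varepsilon$.*

*Proof.* If $L/\varepsilon\ge u$, output $0$. Otherwise replicate with $\tau=\lceil1/\gamma\rceil$ and insert $n_{\rm p}=\lceil CL\tau/(\gamma\varepsilon)\rceil$ phantom elements. Run Algorithm 2 and return $(\hat n-n_{\rm p})/\tau$.

Since $n_{\rm p}\ge CL/\gamma^2$, Theorem 2.8 bounds the privacy loss per copy by $\varepsilon/\tau$. Theorem 2.9 bounds the error by $\gamma n+\gamma n_{\rm p}/\tau=\gamma n+O(L/\varepsilon)$. The enlarged domain has size $O(u/\gamma^2)$, so the space bounds are unchanged. ∎

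## 3 Matching the Laplace Mechanism

The additive error matters only when $n=O(L/(\varepsilon\gamma))$. In that range we spend a small part of the privacy budget locating $n$, and the rest estimating the remaining difference. This coarse-to-fine plan is familiar from private mean estimation [20].

Assume $\kappa\le1/4$ and put $A=L/\varepsilon$. As before, we may assume $A<u$. We will obtain privacy $(1+O(\kappa))\varepsilon$, failure probability $(1+O(\kappa))\beta$ and additive error $(1+O(\kappa))A$, with absolute implied constants. Rescaling $\varepsilon$, $\beta$ and $\kappa$ then gives Theorem 1.2, since $L\ge1$.

**The coarse estimate:** Run Corollary 2.11 with parameters $\gamma/4$, $\kappa\varepsilon$ and $\kappa\beta$. With probability at least $1-\kappa\beta$, its output $\tilde n$ satisfies $|\tilde n-n|\le\gamma n/4+cA$, for some $c=c(\kappa)\ge1$. Put $n_1=4cA/\gamma$ and $W=12cA$. On this event there are two cases.

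- If $\tilde n\ge n_1$, then $n\ge2cA/\gamma$, and so $|\tilde n-n|\le\gamma n$.
- If $\tilde n<n_1$, then
$$n\le2n_1\quad\text{and}\quad|\tilde n-n|\le3cA=W/4.\tag{3}$$

**One-bit units:** In this section, take $w$ to be the least power of two above $C_1c/(\kappa^2\gamma)$, for a large absolute constant $C_1$, and let $K=w^2$. By replicating the whole input $K$ times, we may assume $A\ge K$. Choose $\ell\ge0$ with $K2^\ell\in[2n_1/\kappa,4n_1/\kappa)$, and increase $d$ to $\ell$ if necessary.

A one-bit unit stores only row $\ell$. At the end of the stream it computes
$$\bar n=-K2^\ell\ln\big(1-\min\{N_\ell/K,\kappa\}\big).$$
It clips $1/2+(\bar n-\tilde n)/W$ to $[1/4,3/4]$, and rounds the result to a dyadic number $p$ in that interval, with error at most $\kappa/W$. It then compares $p$ with a uniform threshold from its seed. This yields a bit $\chi$ that equals $1$ with probability $p$.

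As a function of $N_\ell$, the value $\bar n$ has Lipschitz constant $2^\ell/(1-\kappa)$. Inserting $x$ changes $N_\ell$ by at most one, and only if $\mathrm{lev}(x)\ge\ell$. So for every $D$, $x$ and $\tilde n$,
$$\Pr[\chi\ne\chi']\le(1+O(\kappa))/W.\tag{4}$$

Under (3) we have $a_\ell\le\kappa$, and the formula for $\bar n$ returns exactly $n$ at $N_\ell=K(1-e^{-a_\ell})$. Lemma 2.1 then gives $\mathbb E|\bar n-n|=O(2^\ell w)=O(n_1/(\kappa w))$, which is at most $\kappa A$ for large $C_1$. Also $1/2+(n-\tilde n)/W$ lies in $[1/4,3/4]$, so clipping cannot increase the error. Hence, under (3),
$$\big|\tilde n+W(\mathbb E\chi-1/2)-n\big|\le2\kappa A.\tag{5}$$

Keep $b$ as in Section 2.4. Choose a multiple $k=br'=O_\kappa(L)$ of $b$ such that
$$\varepsilon_1:=\varepsilon W/k=12cL/k\le\kappa,\qquad 2\exp\big(-2k(\kappa A/W)^2\big)\le\kappa\beta .$$

> **Algorithm 3: Final estimator**
>
> 1. In one pass, compute $\tilde n$ and maintain $k$ one-bit units. The units' seeds are generated as described below, independently of the coarse estimator.
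> 2. If $\tilde n\ge n_1$, **return** $\tilde n$.
> 3. Draw geometric noise $\Gamma\in\mathbb Z$ with $\Pr[\Gamma=t]\propto e^{-\varepsilon_2|t|}$ [19]. Here $\varepsilon_2\in[(1-\kappa)\varepsilon_1,\varepsilon_1]$ is chosen so that $e^{-\varepsilon_2}$ is rational.
> 4. Let $Y=\sum_i\chi_i+\Gamma$, clipped to $[0,k]$.
> 5. With a dyadic probability $\rho\in[\kappa\beta/2,\kappa\beta]$, replace $Y$ by a uniform value in $\{0,\dots,k\}$.
> 6. **Return** $\tilde n+W(Y/k-1/2)$.

*Proof of Theorem 1.2.*

*Seeds.* Use Lemma 2.6 at two levels, with $\theta=\kappa/(r'+1)$ and a value $\nu\le4^{-b}/4$ to be fixed below. The inner generator produces $b$ unit seeds, with $\pi=1/4$. By (1), every pattern of the resulting $b$ bits has probability at least $4^{-b}/2$. The outer generator produces $r'$ group seeds, with $\pi=4^{-b}/2$.

Apply (1) once to the outer generator, and then once to each of the now independent groups. This shows that
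$$\mathbb E_{\rm gen}h\le e^\kappa\mathbb E_{\rm ind}h+\nu',\qquad\mathbb E_{\rm ind}h\le e^\kappa\mathbb E_{\rm gen}h+\nu',\qquad\nu'=2(r'+1)\nu,\tag{6}$$
for every $h\in[0,1]$ that depends on one unit's seed and the other units' bits. Each of those bits may be computed on either $D$ or $D'$.

*Privacy.* Fix any value of $\tilde n$ and any $y\in\{0,\dots,k\}$. Let $P(s)$ be the probability that step 4 gives $y$ when the bits sum to $s$. Consecutive values of $P$ are within a factor $e^{\varepsilon_1}$.

Let $p_i$ be the probability that step 4 gives $y$ when the first $i$ units read $D'$ and the others read $D$. Let $\Sigma$ be the sum of all bits except the $i$-th in this experiment. By (6) and (4),
$$\begin{aligned}|p_i-p_{i-1}|&\le(e^{\varepsilon_1}-1)\,\mathbb E_{\rm gen}\big[\mathbf 1\{\chi_i\ne\chi_i'\}P(\Sigma)\big]\\&\le(1+O(\kappa))\frac{\varepsilon_1}{W}\,\mathbb E_{\rm ind}P(\Sigma)+\nu'.\end{aligned}$$
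By (6) again, $\mathbb E_{\rm ind}P(\Sigma)\le e^{\kappa+\varepsilon_1}\min\{p_i,p_{i-1}\}+\nu'$. Since $\varepsilon_1/W=\varepsilon/k$, we get
$$|p_i-p_{i-1}|\le(1+O(\kappa))\frac\varepsilon k\min\{p_i,p_{i-1}\}+O(\nu').$$

Choose $\nu$ so that the last term is at most $\varepsilon\rho/(k(k+1))$. Step 5 replaces each $p_i$ by $(1-\rho)p_i+\rho/(k+1)$, which absorbs that term. Consecutive probabilities are then within a factor $1+(1+O(\kappa))\varepsilon/k$.

Multiplying over the $k$ steps shows that $Y$ is $(1+O(\kappa))\varepsilon$-DP for each fixed $\tilde n$. Adaptive composition with the coarse estimate adds $\kappa\varepsilon$.

*Utility.* It remains to consider a value of $\tilde n$ that satisfies (3). By Hoeffding's inequality and (6),
$$W\Big|\frac1k\sum_i\chi_i-\mathbb E\chi\Big|\le\kappa A$$
except with probability $O(\kappa\beta)$. Except with probability $\beta$, we have $|\Gamma|\le L/\varepsilon_2+1$, and then
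$$W|\Gamma|/k\le A/(1-\kappa)+\kappa A .$$
Clipping only moves $Y$ towards $\sum_i\chi_i$, and step 5 acts with probability at most $\kappa\beta$. Together with (5), this gives error $(1+O(\kappa))A$. The total failure probability, including the coarse estimate, is $(1+O(\kappa))\beta$.

*Space.* The rows take $kK=O_\kappa(L/\gamma^2)$ bits. Since $1/\varepsilon\le A<u$, we can take $\log(1/\nu)=O_\kappa(S)$. The seed therefore has $O_\kappa(S+r'\log S)=O_\kappa(S)$ bits. Steps 3–5 can be sampled exactly in this space with fresh coins, because only the sign of $\Gamma$ and $\min\{|\Gamma|,k\}$ matter. ∎

**An $(\varepsilon,\delta)$-DP variant:** For $\delta\in(0,1)$, the additive error can be lowered to $(1+\kappa)\min\{L,\ln(8/\delta)\}/\varepsilon$ in $O_\kappa(S)$ bits. Only the case $\beta<\delta/8$ needs an argument.

Run Theorem 1.2 with accuracy $\gamma/8$ and failure probability $\delta/8$, and let $A_\delta$ be its additive error. Alongside it, run the non-private algorithm of [5, Theorem 4]. That algorithm uses $O(S)$ bits and returns $n^\circ\in(1\pm\gamma/8)n$ with probability $1-\beta$.

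Clip the private estimate to $n^\circ\pm(\gamma n^\circ/2+A_\delta)$. Whenever $n^\circ$ is accurate, the result has error at most $\gamma n+A_\delta$. If both algorithms succeed, the clipping has no effect. It thus changes the output with probability at most $\delta/4$, so the result is $(\varepsilon,(1+e^\varepsilon)\delta/4)$-DP, and hence $(\varepsilon,\delta)$-DP.

**Optimality:** The standard packing argument gives a matching bound on the additive error.

**Proposition 3.1.** *Suppose an $\varepsilon$-DP algorithm has multiplicative error $\gamma$, additive error $A$ and failure probability $\beta$, and that $u\ge2A/(1-\gamma)+1$. Then*
$$A\ge(1-\gamma)\Big(\frac{\ln(1/(2\beta))}{\varepsilon}-1\Big).$$

*Proof.* Let $n=\lfloor2A/(1-\gamma)\rfloor+1$, and let $p_j$ be the probability that the output on $[j]$ exceeds $A$. Accuracy gives $p_0\le\beta$ and $1-p_n\le\beta$. For $j=\lfloor n/2\rfloor$, group privacy gives $1=p_j+(1-p_j)\le2\beta e^{\varepsilon\lceil n/2\rceil}$. Finally, $\lceil n/2\rceil\le A/(1-\gamma)+1$. ∎

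For space, replicate each element $\tau=\lceil A/\gamma\rceil$ times. An algorithm with errors $(\gamma,A)$ then gives a purely multiplicative $(1\pm2\gamma)$-approximation on nonempty streams over $[\lfloor u/\tau\rfloor]$. The non-private lower bound $\Omega(L/\gamma^2+\log u)$ of [7] and [8, Theorem 4.4] therefore applies to our guarantee, provided $\gamma$ is below a small constant and $u$ exceeds a suitable fixed power of $L/(\gamma\varepsilon)$.

## Broader Impact

These results show that, asymptotically, a memory limit is no reason to weaken privacy when a single distinct count is released. The guarantee requires the seeds and the internal state to remain secret. The constants are large, and we have not evaluated the algorithm empirically.

## Footnotes

¹ Theorem 2.6 of [1] is stated with $O(\sqrt{\ln(1/\beta)}/\gamma^2)$ repetitions. Its Chernoff bound requires order $\ln(1/\beta)/\gamma^2$ repetitions, which gives additive error $O(\sqrt{\ln(1/\delta)\ln(1/\beta)}/\varepsilon)$. We compare with this corrected form. The two agree for constant $\beta$.

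## A Other Related Work

Choi et al. [21] proved privacy of the LogLog sketch on large inputs, assuming secret ideal hashing. The sketches of [13, 22] can be published and merged with public hash functions, which is a stronger functionality than ours. The impossibility result of [23] concerns an adversary who sees the sketch and knows its hash function, so it does not apply here.

Recent papers study continual release [24, 25] and prove memory lower bounds for private counting with deletions [26]. Those models differ from the single release on an insertion-only stream that is considered in [1] and here.

## B Missing Proofs from Section 2

We use a standard moment bound. Let $X_1,\dots,X_n\ge0$ be 8-wise independent, with $\mathbb EX_i^j=O(p)$ for $1\le j\le8$. Then
$$\mathbb E\Big(\sum_i(X_i-\mathbb EX_i)\Big)^8=O\big(np+(np)^4\big).\tag{7}$$
Indeed, a term of the expansion vanishes unless each of its indices occurs at least twice. The terms with $j\le4$ distinct indices contribute $O((np)^j)$.

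### B.1 Proof of Lemma 2.1

We use only 8-wise independence of the levels on $D$, which survives conditioning on $\mathrm{lev}(x)$.

Let $Q$ count the elements of $D$ of level at least $\ell$. By (7), $\|Q-a_\ell K\|_8=O(w)$. Condition on all levels, and keep the first $\tilde Q=\min\{Q,2K\}$ of these elements. Let $\tilde N$ be the number of bins they occupy. Since $a_\ell\le2$, both $|N_\ell-\tilde N|$ and $|\tilde Q-a_\ell K|$ are at most $|Q-a_\ell K|$.

Put $\sigma=K(1-(1-1/K)^{\tilde Q})$. This is within $1$ of $K(1-e^{-\tilde Q/K})$, which is a 1-Lipschitz function of $\tilde Q$. So it suffices to show that $\mathbb E(\tilde N-\sigma)^8=O(K^4)$. For fully independent bins, $\sigma$ is the mean of $\tilde N$, and the bound follows from McDiarmid's inequality.

For our bins, $g_1$ fails to be injective on the kept elements with probability at most $2K^{-8}$. This event contributes at most $2$ to the moment. Conditionally on an injective $g_1$, the bins are $t$-wise independent, with $t=8\log K+100$.

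Expand $(\tilde N-\sigma)^8$ in the indicators that individual bins are empty. The coefficients have total absolute value at most $(2K)^8$, and each monomial indicates that some set of at most 8 bins is empty. By the Bonferroni inequalities, $t$-wise independence determines the probability of each such event to within
$$\binom{\tilde Q}{t}(8/K)^t\le16^t/t!\le2^{-t}\le K^{-8}.$$
The moment therefore differs from its fully independent value by $O(1)$. ∎

### B.2 Proof of Lemma 2.2

Choose $\ell_0\ge0$ with $a_{\ell_0}\in(1,2]$. Since $K\ge32$, we have $\ell_0+5\le d$. Until the last step, we condition on $\mathrm{lev}(x)=\ell_0+j$.

*Tails of the selected level.* Let $\ell_{\min}$ be the value of $\ell^*$ at $T=K/2$, which is its minimum over $T$. Let $i\ge0$. If $\ell_{\min}\le\ell_0-i$, then at least half of the bins are absent from row $\ell_0-i$.

The load of a given bin in that row is a sum of 8-wise independent indicators, with mean above $2^i$. By (7), it is zero with probability $O(2^{-4i})$. Markov's inequality gives
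$$\Pr[\ell_{\min}\le\ell_0-i]=O(2^{-4i}).\tag{8}$$
In the other direction, $\mathbb EM_\ell\le2a_\ell K$, so $\Pr[M_{\ell_0+i}>K/4]\le16\cdot2^{-i}$. Hence $I=\max_T|\ell^*-\ell_0|$ satisfies $\mathbb EI^8=O(1)$.

*Moments of $\Delta$.* The level selected on $D'$ lies between $\ell^*$ and $\max\{\ell^*,\mathrm{lev}(x)+1\}$. So we always have
$$\Delta=O\big(w(1+I+j_+)\big).\tag{9}$$

Let $\mathcal G$ be the event that $N_{\ell_0}>K/2$ and $M_{\ell_0+5}\le3K/16$. The first condition fails with probability $O(w^{-8})$ by Lemma 2.1, since $1-e^{-1}>0.6$. The second also fails with probability $O(w^{-8})$. To see this, apply (7) to
$$\sum_{y\in D}(\mathrm{lev}(y)-\ell_0-4)_+,$$
which bounds $M_{\ell_0+5}$ from above and has mean at most $K/8$.

Suppose that $\mathcal G$ holds and $j\le K/16$. Then $M'_{\ell_0+5}\le K/4$. For every $T$, both inputs therefore select a level $\ell\in[\ell_0+1,\ell_0+5]$. At such a level $a_\ell\in(1/32,1]$, so
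$$\zeta=w\ell+w\,g(1-e^{-a_\ell}).$$
The function $g$ is Lipschitz on $[0,1-1/e]$. Inserting $x$ and rounding change the count $N_\ell$ by at most $w+1$ in total. Thus
$$\Delta=O\Big(1+\frac1w\sum_{\ell=\ell_0+1}^{\ell_0+5}\big|N_\ell-K(1-e^{-a_\ell})\big|\Big),$$
and the right side has a bounded fourth moment by Lemma 2.1.

By (9) and the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes $O(w^4\cdot w^{-4}(1+j_+)^4)$ to $\mathbb E\Delta^4$. If instead $j>K/16$, then $w\le4\sqrt j$, and we use (9) directly. In all cases,
$$\mathbb E[\Delta^4\mid j]=O\big((1+j_+)^6\big).\tag{10}$$

*Probability of a change.* Let $J=(\mathrm{lev}(x)-\ell_{\min}+1)_+$. By (8),
$$\mathbb E[J^4\mid j]=O\big((1+j)^4\big)\ \text{ for }j\ge0,\qquad\mathbb E[J^4\mid j]=O(2^{4j})\ \text{ for }j<0.\tag{11}$$

Fix the hash functions. The selected levels differ only if $M_\ell\le T<M'_\ell$ for some $\ell\ge\ell_{\min}$. Since $M'_\ell-M_\ell\le(\mathrm{lev}(x)-\ell+1)_+$, at most $J^2$ of the $K/4$ values of $T$ have this property.

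If the selected levels agree, the two counts at that level differ by at most one, and they are equal unless $J\ge1$. Counts that differ by one are rounded differently for exactly one value of $U$. Therefore
$$\Pr_{T,U}[Z\ne Z']\le\frac{4J^2}K+\frac{\mathbf 1\{J\ge1\}}w\le\frac{2J^2}w .$$

*Averaging over $j$.* The value $j$ has probability at most $2^{-\ell_0-j}$. Together with (10), this gives $\mathbb E\Delta^2=O(1)$. By the Cauchy–Schwarz inequality, (10) and (11),
$$\mathbb E\big[\Delta^2\mathbf 1\{Z\ne Z'\}\big]\le\frac2w\,\mathbb E[J^2\Delta^2]=O\Big(\frac{2^{-\ell_0}}w\Big)\Big(\sum_{j<0}2^{j}+\sum_{j\ge0}2^{-j}(1+j)^5\Big).$$
Both sums converge, and $2^{-\ell_0}\le2K/n$. The right side is therefore $O(w/n)$. ∎
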